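\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RS}{\texttt{RS-ALG}}
\newcommand{\SRM}{\texttt{SRM-ALG}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Eo}{\mathbb{E}_{\mathrm{odd}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}

\title{The Minimax Simple Regret of Learning Atomic Interventions\\ with Unobserved Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the best atomic intervention in a Causal Bayesian Network can be learned in $T$ rounds, given only a causal graph with $N$ intervenable nodes and possibly unobserved confounders. Maiti, Nair and Sinha obtained simple regret $\tilde O(\sqrt{m/T})$. Their parameter $m$ is built from powers of the smallest joint probabilities around each node, and it can equal $N$ even if every node takes both values often in every context. We replace it by an overlap parameter $M\le m$. First, if each node has at most $D$ contexts, we show that the minimax simple regret, capped at one, is
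\[
\tilde\Theta\Big(\sqrt{M/T}+\min\big\{MD,\ \sqrt{N\min\{T,MD\}}\big\}\big/T\Big).
\]
Our algorithm also attains the earlier bound on every instance, with an absolute constant in place of an exponential one and with no condition on $T$. Next, when all nodes have constant overlap, we determine a smaller minimax rate with five regimes. In particular, $\tilde O(D^{6/7})$ rounds then give any fixed accuracy, and the exponent $6/7$ is optimal. One polynomial-time algorithm, which knows only the graph and $T$, achieves all the upper bounds.
\end{abstract}

\section{Introduction}

A Causal Bayesian Network (CBN) describes how a system generates data and how it responds when a variable is set from outside. An intervention that sets one variable is called \emph{atomic}. In the causal bandit problem \cite{LLR16}, the atomic interventions and the empty intervention are the arms. The learner knows the causal graph, sees all observable variables after each pull, and must recommend an arm with large expected reward.

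As an example, consider a retailer whose website has thousands of switches. In normal operation each switch is set at random, with a probability that depends on about twenty attributes of the visitor, and some switches share unrecorded causes. The retailer wants to know which single switch is most worth forcing on or off. Testing every switch is expensive. Adjusting for the attributes also looks expensive, since they define about a million contexts, or \emph{strata}. How many visitors are needed?

Maiti, Nair and Sinha \cite{MNS21} treated this problem on semi-Markovian graphs with identifiable interventions. The main theorem of their paper (Theorem 3.1 there) bounds the simple regret of their algorithm \SRM\ by
\begin{equation}\label{eq:old}
O\Big(\sqrt{\tfrac mT\log\tfrac{NT}{m}}\Big),\qquad
m=\min\big\{\tau\ge2:\ |\{i:q_i^{k_i}<1/\tau\}|\le\tau\big\}.
\end{equation}
Here $k_i$ is the size of the c-component of the node $X_i$, and $q_i$ is the least joint probability of a value of $X_i$ and a stratum. If every node has $D$ strata then $m\ge\min\{N,2D\}$, whatever the distribution. Also, the proof of \eqref{eq:old} gives a constant $2^{\Theta(k^2d^2)}$, where $k=\max_ik_i$ and $d$ is the in-degree, and it assumes that $T$ exceeds the inverse square of the smallest positive $q_i$. In this work we remove these losses under the same assumptions on the graph.

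\subsection{Our Contributions}

The terms used below are defined in Sec.~\ref{sec:model}.

\medskip\noindent\textbf{Simple Regret Minimization}: We propose \RS\ (replay and screen). Its regret is governed by the \emph{overlap} $\alpha_i\ge q_i$ of each node. In an unconfounded graph, $\alpha_i$ is the least \emph{conditional} probability of a value of $X_i$ given its parents. If all but $M$ nodes have overlap at least $1/M$, the regret is $\tilde O(\sqrt{M/T}+MD/T)$, and it is smaller when there are few arms (Theorem~\ref{thm:main}). The same theorem gives \eqref{eq:old} for all $T$, with an absolute constant and with $q_i$ in place of $q_i^{k_i}$.

\medskip\noindent\textbf{Fewer Rounds than Strata}: If no node has poor overlap, \RS\ has small regret even at horizons where most strata are never seen (Theorem~\ref{thm:screen}). The reason is a Bessel inequality, valid in the presence of confounders, which says that few nodes can have large conditional effects on the reward. Detecting these nodes takes fewer observations than estimating their effects, and interventions then settle which is best.

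\medskip\noindent\textbf{Lower Bound on Simple Regret}: Up to logarithmic factors, the first bound is minimax optimal jointly in $N,M,D$ and $T$ (Theorem~\ref{thm:lb1}). When every node has constant overlap, the better of our two bounds is optimal jointly in $N,D$ and $T$ (Theorem~\ref{thm:lb2}). Table~\ref{tab} shows the resulting rate.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
Horizon $T$ & $\le D^{6/7}$ & $[D^{6/7},D]$ & $[D,D^{5/4}]$ & $[D^{5/4},D^2]$ & $\ge D^2$\\
\midrule
Minimax regret & $1$ & $D^{3/4}T^{-7/8}$ & $D^{7/8}T^{-1}$ & $D^{2/3}T^{-5/6}$ & $T^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{The rate, up to logarithms, for $N\ge D$ nodes with constant overlap and $D$ strata each. On these instances \eqref{eq:old} is at least of order $\sqrt{D/T}$.}\label{tab}
\end{table}

\subsection{Related Work}

Bounds of the form \eqref{eq:old} were first proved for parallel graphs \cite{LLR16} and no-backdoor graphs \cite{NPS21}. After \cite{MNS21}, Jamshidi, Etesami and Kiyavash \cite{JEK24} allowed non-uniform costs, again using thresholds on $k_i$-th powers of joint probabilities. Xiong and Chen \cite{XC23} gave gap-dependent bounds without that power for arms that admit sequential backdoor adjustment. Their parameter still involves the least joint probability of a stratum. Sawarni et al.\ \cite{SMSB23} obtained $\tilde O(\sqrt{N/T})$ for general interventions on $N$-node graphs of bounded in-degree, using experiments that set many nodes at once.

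Zeng et al.\ \cite{ZBHK24} showed that estimating one effect from $T$ observations, with $D$ strata and constant overlap, has error $\tilde\Theta(T^{-1/2}+D/T)$. Table~\ref{tab} shows that choosing among many interventions can be cheaper. Canonne et al.\ \cite{CDKS18} found the sample complexity of conditional independence testing, where the exponents $6/7$ and $7/8$ first appeared. Our screening statistic is a simple form of their four-sample statistic, and Appendix~\ref{app:noise} adapts their hard instance to an adaptive learner with many arms. The regime $D^{2/3}T^{-5/6}$ comes from the cost of intervening on the screened arms and is absent from their rate.

We use several other known ideas. Replaying logged data from queues follows Mandel et al.\ \cite{MLBP16}. The law that we replay is a split-node law \cite{RR13}, factorized as in \cite{TP02,BGKMV20}. Identity \eqref{eq:pd} is a performance difference identity \cite{KL02}. Harmonic allocation of pulls appears in \cite{ABM10}, and selection by lower confidence bounds is standard in offline learning \cite{RZMJR21}. The lower bounds use moment matching, as in \cite{WY19,MZJW21,ZBHK24}.

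\section{Model and Preliminaries}\label{sec:model}

\textbf{Causal Bayesian Network}: A CBN consists of a directed acyclic graph $\mathcal G$ and a conditional law for each node given its parents. These define a joint law $\PP$. Some nodes are hidden. The observable nodes are binary, and include the intervenable nodes $X_1,\dots,X_N$ and the reward $Y$. The intervention $do(X_i=x)$ replaces the conditional law of $X_i$ by the constant $x$.

\medskip\noindent\textbf{Causal Bandits and Simple Regret}: The arms are $a_0=do()$ and $a_{i,x}=do(X_i=x)$. Let $\mu_a$ be the mean of $Y$ under $a$, and $\mu_0=\mu_{a_0}$. An algorithm is given $\mathcal G$ and a horizon $T\ge5$. In each round it pulls an arm and sees a fresh sample of the observable nodes. It then returns an arm $\hat a$, and its simple regret is $r(T)=\max_a\mu_a-\E\mu_{\hat a}$.

\medskip\noindent\textbf{Model Assumptions}: We keep the assumptions of \cite{MNS21}. Each hidden node has no parents and at most two children. Join two observable nodes if they share a hidden parent. The resulting connected components are the \emph{c-components}, and $S_i$ is the one containing $X_i$, with $k_i=|S_i|$. We assume that no child of $X_i$ lies in $S_i$. Other descendants may lie in $S_i$, as in a front-door graph.

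\medskip\noindent\textbf{Strata and Overlap}: Let $\mathbf Z_i$ consist of $S_i$ and the observable parents of its members, with $X_i$ removed. Its $D_i=2^{|\mathbf Z_i|}$ values are the \emph{strata} of $X_i$. The quantity in \eqref{eq:old} is $q_i=\min_{x,\mathbf z}\PP(X_i=x,\mathbf Z_i=\mathbf z)$. The \emph{overlap} $\alpha_i$ is the largest number such that
\[
\PP(X_i=x',\mathbf Z_i=\mathbf z)\ \ge\ \alpha_i\,\PP(\mathbf Z_i=\mathbf z\mid do(X_i=x))\qquad\text{for all }x,x',\mathbf z .
\]
Clearly $\alpha_i\ge q_i$. If $\mathbf Z_i$ contains no descendant of $X_i$, then $\alpha_i$ is the minimum of $\PP(X_i=x\mid\mathbf Z_i=\mathbf z)$ over $x$ and the strata of positive probability. We take $\tau$ in \eqref{eq:old} to be an integer, and define $m_1\le m$ in the same way with $q_i$ in place of $q_i^{k_i}$.

Let $\mathsf M(N,M,D)$ be the class of CBNs with $N$ intervenable nodes in which $D_i\le D$ for all $i$, and $\alpha_i\ge1/M$ for all but at most $M$ indices $i$. Let $\mathsf U(N,M,D)$ be the subclass in which $\alpha_i\ge1/M$ for all $i$.

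\medskip\noindent\textbf{Preliminaries}: Fix a topological order. By appending a copy of $Y$ as a child of $Y$, we may assume that the reward node is last and belongs to no $\mathbf Z_i$. For a given $i$, list $\mathbf Z_i\cup\{X_i\}$ in this order as $W_1,\dots,W_\ell$. The list depends only on $S_i$. A \emph{word} $h$ of length $j\in\{0,\dots,\ell\}$ is an assignment to $W_1,\dots,W_j$, and $hv$ is its extension by the bit $v$. The word $h^x$ is $h$ with its $X_i$-coordinate, if it has one, overwritten by $x$. Let $\cF_i$ be the set of words whose next coordinate lies in $S_i$, so $|\cF_i|\le2D_i$. Write
\[
p(h)=\PP(h),\qquad p_a(h)=\PP(h\mid a),\qquad g(h)=\E[Y\mid h],
\]
with $g(h)=0$ if $p(h)=0$. Summing the definition of overlap over the extensions of a word gives
\begin{equation}\label{eq:overlap}
\alpha_i\,p_a(h^x)\le p(h)\qquad\text{for }a=a_{i,x}\text{ and every word }h .
\end{equation}
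Throughout, $\Lambda=4\ln(NT)$, $t=\lfloor T/5\rfloor$ and $G=\min\{T,D\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides a fixed power of $\Lambda$.

\section{Simple Regret for General Graphs}\label{sec:upper}

In this section we describe \RS\ and state its guarantees. The algorithm uses observations to simulate each intervention on the strata that occur often. It spends real interventions on the remaining strata, giving priority to arms that appear to affect the reward.

\begin{algorithm}[ht]
\caption{\RS\ (Replay and Screen)}
\begin{algorithmic}[1]
\Statex INPUT: Causal graph $\mathcal G$, the intervenable nodes, and the horizon $T$.
\State Pull $a_0$ for $3t$ rounds, forming three batches of $t$ samples.
\State For each arm $a\ne a_0$, replay the batches to compute $n_a,\hat\nu_a,\hat\eta_a,\hat\Gamma_a$.
\State For each node $X_i$, compute the statistic $\Psi_i$.
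\State Choose integers $u_a\ge0$ ($a\neq a_0$) with $\sum_au_a\le t$ that minimize $\max_aw_a(u_a)$.
\State Sort the arms $a_{i,x}$ twice: by decreasing $\hat\Gamma_a$, and by decreasing $\Psi_i$. For each list and each $r$, add $\lfloor t/(r\Lambda)\rfloor$ to $u_a$ for the arm $a$ in position $r$.
\State Pull each arm $a\neq a_0$ for $u_a$ rounds and form its estimate $\hat\mu_a$, of radius $w_a=w_a(u_a)$.
\State Return an arm, possibly $a_0$, that maximizes $\hat\mu_a-w_a$.
\end{algorithmic}
\end{algorithm}

\emph{Steps 1--2}: Call a word $h$ \emph{frequent} if $D_i\le T^2$ and each of $h^0,h^1$ occurs at least $50\Lambda$ times in batch 1. Prefixes of frequent words are frequent. Each word $h$ has two queues. Its \emph{bit queue} lists the next coordinate of each sample of batch 2 that begins with $h$. Its \emph{reward queue} lists the reward of each sample of batch 3 that begins with $h$.

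For the arm $a=a_{i,x}$, take a fresh copy of the queues. A \emph{run} starts with the empty word and repeats the following as long as its current word $h$, of length $j$, is frequent.
\begin{itemize}
\item Set $e_j=1$ and remove the first entry $y_j$ from the reward queue of $h^x$. Stop if $j=\ell$.
\item Remove the first bit from the bit queue of $h$ if $W_{j+1}\in S_i$, and from that of $h^x$ otherwise. Append this bit to $h$.
\end{itemize}
All unassigned $e_j$ and $y_j$ are zero. Make $t$ runs in succession. If a required queue is empty, discard the current run and stop. Let $n_a$ be the number of finished runs, and let $\hat\nu_a,\hat\eta_a,\hat\Gamma_a$ be the averages over these runs (zero if there are none) of
\[
e_\ell y_\ell,\qquad 1-e_\ell,\qquad\sum_{j:W_j\in S_i}e_j(y_j-y_{j-1}).
\]

\emph{Step 3}: Draw $t'\sim\mathrm{Poisson}(t/2)$ and keep the first $\min\{t,t'\}$ samples of batch 1. For each $h\in\cF_i$ such that $h0$ and $h1$ both occur at least twice, form $(Y_1-Y_0)(Y_1'-Y_0')$, where $Y_v,Y_v'$ are the rewards of the first two samples beginning with $hv$. The sum of these products is $\Psi_i$.

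\emph{Steps 4--7}: Put $\rho_a=\sqrt{\Lambda/n_a}$ and $\bar\eta_a=2\hat\eta_a+4\rho_a^2$. After $u$ real pulls of $a$, let $\bar Y$ be the average of $Y$, and $\bar Y'$ the average of $Y\one\{(W_1,\dots,W_\ell)\text{ is not frequent}\}$. There are three estimates of $\mu_a$:
\[
\begin{array}{l|ccc}
\text{estimate}&\bar Y&\hat\nu_a&\hat\nu_a+\bar Y'\\ \hline
\text{radius}&\sqrt{\Lambda/u}&\rho_a+\bar\eta_a&\rho_a+\sqrt{2\bar\eta_a\Lambda/u}+\Lambda/u
\end{array}
\]
A radius involving division by zero is infinite. Let $w_a(u)$ be the least radius and $\hat\mu_a$ the corresponding estimate. For $a_0$, use the mean reward of batch 1 with radius $\sqrt{\Lambda/t}$.

The function $w_a$ is nonincreasing and is known before any intervention. Step 4 can therefore be done by repeatedly giving one pull to an arm of largest radius. Step 5 adds at most $2t(1+\ln2N)/\Lambda\le t$ pulls. So \RS\ uses at most $T$ rounds, and its running time is polynomial in $T$ and the size of $\mathcal G$.

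\begin{theorem}\label{thm:main}
Let $M\ge2$ and $D\ge1$ be any integers such that all but at most $M$ intervenable nodes satisfy $\alpha_i\ge1/M$ and $D_i\le D$. Put $\eta=\min\{1,MD\Lambda/T\}$. Then the simple regret of \RS\ is
\[
r(T)=O\bigg(\sqrt{\frac{M\Lambda}{T}}+\min\bigg\{\eta,\ \sqrt{\frac{N\eta\Lambda}{T}}\bigg\}\bigg).
\]
Moreover, $r(T)=O\big(\sqrt{m_1\Lambda/T}\big)$ on every CBN.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The last assertion implies \eqref{eq:old}, because $m_1\le m$, and $NT/m\ge\sqrt{NT}$ in the nontrivial range $m\le\min\{N,T\}$.\footnote{For graphs without hidden nodes, \cite{MNS21} keeps in $\mathbf Z_i$ only the parents on backdoor paths. Theorem~\ref{thm:main} also holds when $\mathbf Z_i$ is any backdoor adjustment set, listed before $X_i$, and $S_i=\{X_i\}$. The only structural fact in its proof is Lemma~\ref{lem:struct}(a), which is then the backdoor theorem.}

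The improvement can be almost a factor $\sqrt N$. Split the $N$ nodes into c-components of size $k=\lceil\sqrt{\log_2N}\rceil$, with no observable parents and with $Y$ as their only child. Suppose each assignment to a component has probability within a factor two of $2^{-k}$. Then $m=N$, so \eqref{eq:old} gains nothing over ignoring the graph. But $\alpha_i\ge1/5$, and Theorem~\ref{thm:main} gives $O(\sqrt{\Lambda/T}+N^{o(1)}\Lambda/T)$.

When no node has poor overlap, Step 5 gives a further improvement, proved in Appendix~\ref{app:screen}.

\begin{theorem}\label{thm:screen}
On every CBN in $\mathsf U(N,M,D)$, the simple regret of \RS\ is
\[
r(T)=O\bigg(\Lambda^{3/2}\bigg[\sqrt{\frac MT}+D^{2/3}\Big(\frac MT\Big)^{5/6}+\frac MT\,D^{3/4}\min\{T,D\}^{1/8}\bigg]\bigg).
\]
\end{theorem}

\section{Lower Bound for Simple Regret}\label{sec:lower}

\RS\ fixes all its interventions after one observational phase, and it never uses one intervention to learn about another. We show that algorithms free of these restrictions gain at most logarithmic factors in the worst case. Let $r^*(\mathsf C,T)$ be the infimum over algorithms of the largest simple regret on the class $\mathsf C$. In both theorems $4\le M\le N$, and $D$ is a power of two, as every $D_i$ is.

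\begin{theorem}\label{thm:lb1}
For all such $N,M,D$ and all $T\geq 5$,
\[
r^*(\mathsf M(N,M,D),T)=\tilde\Theta\bigg(\min\bigg\{1,\ \sqrt{\frac MT}+\frac{\min\{MD,\sqrt{N\min\{T,MD\}}\}}{T}\bigg\}\bigg).
\]
\end{theorem}

\begin{theorem}\label{thm:lb2}
For all such $N,M,D$ and all $T\geq 5$, with $G=\min\{T,D\}$,
\[
r^*(\mathsf U(N,M,D),T)=\tilde\Omega\bigg(\min\bigg\{1,\ \frac1{\sqrt T}+\min\bigg\{\frac{\sqrt{NG}}{T},\ \frac{D^{2/3}}{T^{5/6}}+\frac{D^{3/4}G^{1/8}}{T}\bigg\}\bigg\}\bigg).
\]
For bounded $M$, \RS\ attains this rate up to logarithmic factors.
\end{theorem}

The upper bounds follow from Theorems~\ref{thm:main} and~\ref{thm:screen}. The lower bounds are proved in Appendices~\ref{app:lb1} and~\ref{app:lb2}. The hard instances contain observable nodes that cannot be intervened on, but no hidden nodes. So identifiable confounding costs at most logarithmic factors in either minimax rate. Also, the second term in Theorem~\ref{thm:lb1} is forced by a single node of poor overlap whose identity is unknown. The hypothesis of Theorem~\ref{thm:screen} therefore cannot allow even one exception.

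\section{Conclusion}

We determined, up to logarithmic factors, the minimax simple regret for atomic interventions with identifiable confounding, in terms of the number of nodes, the overlap and the number of strata. For the smaller class $\mathsf U(N,M,D)$ our bounds match when $M$ is bounded. The best dependence on a growing $M$ in that class remains open. Our lower bounds are worst-case over graphs, and particular graphs may allow less regret. It would also be useful to know whether screening helps with cumulative regret.

\appendix

\section{Preliminary Lemmas}

\begin{lemma}[Bernstein and Hoeffding inequalities]\label{lem:conc}
Each of the following holds with probability at least $1-2e^{-\Lambda}$.
\begin{enumerate}
\item[(a)] A sum of independent $[-1,1]$-valued variables with total variance at most $v$ is within $\sqrt{2v\Lambda}+\Lambda$ of its mean.
\item[(b)] The average $\hat p$ of $n$ i.i.d.\ $[0,1]$-valued variables of mean $p$ satisfies $|\hat p-p|\le\sqrt{2p\Lambda/n}+\Lambda/n$, and hence $p/2-2\Lambda/n\le\hat p\le3p/2+2\Lambda/n$.
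\item[(c)] The same average satisfies $|\hat p-p|\le\sqrt{\Lambda/n}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:test}
Let $n\ge4$, and let $\Pi_0,\dots,\Pi_n$ be priors on CBNs with a common graph. Fix an algorithm, and let $\DD_i$ be the law of its history and output under $\Pi_i$. Suppose that
\begin{enumerate}
\item[(i)] $\frac1n\sum_{i=1}^n\mathrm{TV}(\DD_0,\DD_i)\le1/5$, and
\item[(ii)] for each $i\geq 1$, with probability at least $3/4$ under $\Pi_i$, some arm at $X_i$ is better by $\epsilon$ than all arms not at $X_i$.
\end{enumerate}
Then under some $\Pi_i$ the output is suboptimal by at least $\epsilon$ with probability at least $3/10$.
\end{lemma}
\begin{proof}
Averaged over $i$, the $\DD_i$-probability that the output is at $X_i$ is at most $1/n+1/5\le9/20$. Now $3/4-9/20=3/10$.
\end{proof}
By the inequalities of Pinsker and Jensen, an average KL divergence of at most $1/50$ gives an average total variation distance of at most $1/10$.

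\section{Estimation of Reward from Observation}

Fix $a=a_{i,x}$ and put $W_{\ell+1}=Y$. Let $\PP^*$ be the law of the network in which $X_i$ is generated as usual but its children read the constant $x$. Overwriting $X_i$ by $x$ in a sample from $\PP^*$ gives a sample from the arm $a$. The next lemma is a form of the c-component factorization of \cite{TP02}.

\begin{lemma}\label{lem:struct}
(a) Let $h$ have length $j-1\le\ell$, with $\PP^*(h),p(h),p(h^x)>0$. The law of $W_j$ given $h$ under $\PP^*$ is $\PP(W_j=\cdot\mid h)$ if $W_j\in S_i$, and $\PP(W_j=\cdot\mid h^x)$ otherwise.

(b) Under $\PP$, a node $W_j\in S_i$ is independent of the earlier observable nodes given $W_1,\dots,W_{j-1}$.
\end{lemma}
\begin{proof}
Multiply the conditional probabilities of the observable nodes up to $W_j$ and average over the hidden nodes. No hidden node has children both inside and outside $S_i$. So the result is a factor $Q_j$ from the nodes of $S_i$ times a factor from the other nodes, and $Q_j$ depends only on $W_1,\dots,W_j$. Let $R_j$ be the second factor summed over the nodes other than $W_1,\dots,W_j$, and put $Q_0=R_0=1$. Since $S_i$ contains no child of $X_i$, every assignment $h'$ to $W_1,\dots,W_j$ satisfies
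\[
\PP(h')=Q_j(h')R_j(h'),\qquad\PP^*(h')=Q_j(h')R_j(h'^{\,x}).
\]
If $W_j\notin S_i$, then $Q_j(hv)=Q_{j-1}(h)$. If $W_j\in S_i$, the second factor does not involve $W_j$, and the nodes strictly between $W_{j-1}$ and $W_j$ sum out, so $R_j(hv)=R_{j-1}(h)$. Taking ratios proves (a). In the latter case, the probability of $W_j=v$ given all earlier observable nodes is $Q_j(hv)/Q_{j-1}(h)$, which proves (b).
\end{proof}

Let $\eta_a$ be the probability under $a$ that $(W_1,\dots,W_\ell)$ is not frequent, and define
\[
\nu_a=\sum_{|h|=\ell,\ h\text{ frequent}}p_a(h)g(h),\qquad
\Gamma_a=\sum_{h\in\cF_i}\ \sum_{v:\ hv\text{ frequent}}p_a(hv)\big(g(hv)-g(h)\big).
\]
These quantities depend on batch 1. Put $\theta=104\Lambda/t$.

\begin{lemma}\label{lem:good}
With probability $1-O(1/T)$, the following hold for all $a=a_{i,x}$.
\begin{enumerate}
\item[(a)] Frequent words have $p(h)\ge32\Lambda/t$. If $D_i\le T^2$, all other words have $\min\{p(h^0),p(h^1)\}\le\theta$.
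\item[(b)] $n_a\ge\lfloor\alpha_it/4\rfloor$.
\item[(c)] $|\hat\nu_a-\nu_a|\le\rho_a$, \ $|\hat\Gamma_a-\Gamma_a|\le2k_i\rho_a$, \ and \ $\eta_a\le\bar\eta_a\le3\eta_a+8\rho_a^2$.
\item[(d)] $|\hat\mu_a-\mu_a|\le w_a$, and the same holds for $a_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $D_i>T^2$, no word is frequent, $n_a=t$, and (a)--(c) are immediate. Every other node has at most $4T^2$ words and $\ell\le\Lambda$. We apply Lemma~\ref{lem:conc} $O(NT^2)$ times in all, and a union bound gives the stated probability.

(a) Apply Lemma~\ref{lem:conc}(b) to the counts in batch 1.

For the remaining parts, condition on batch 1. Attach to each word $h$ with $|h|<\ell$ and $p(h)>0$ an independent infinite list of i.i.d.\ bits with the law of the next coordinate given $h$. Batch 2 can be generated by always reading the next unused bit in the list of the current word. Each bit queue is then an initial segment of its list. Likewise, for any \emph{one} length $j$, the reward queues of the words of length $j$ are initial segments of independent i.i.d.\ lists with means $g(h)$, independent of the bit lists. Rewards at different lengths are dependent, and we only combine them by a union bound.

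Call the runs made on the infinite lists \emph{ideal}. The actual runs are the first $n_a$ ideal runs. No entry is read twice, so the words of the ideal runs are i.i.d. By Lemma~\ref{lem:struct}(a), each follows $\PP^*$ until it stops.

(b) Let $h$ be frequent. By (a) and Lemma~\ref{lem:conc}(b), each of its queues has at least $tp(h)/2-2\Lambda\ge\frac7{16}tp(h)$ entries. A run uses such a queue at most once, and only if it visits a word $h'$ with $h'^{\,x}=h^x$. This has probability at most $p_a(h^x)$. By \eqref{eq:overlap} and Lemma~\ref{lem:conc}(b), the first $\lfloor\alpha_it/4\rfloor$ ideal runs use at most $\frac38tp(h)+2\Lambda\le\frac7{16}tp(h)$ entries. Only queues of frequent words are used, so none of these runs meets an empty queue.

(c) For each fixed $j$, the variables $e_jy_j$ of the ideal runs are i.i.d., and so are the variables $e_jy_{j-1}$. Their means are the sums of $p_a(hv)g(hv)$ and of $p_a(hv)g(h)$, respectively, over the frequent words $hv$ of length $j$. The variables $1-e_\ell$ are i.i.d.\ with mean $\eta_a$. Apply Lemma~\ref{lem:conc}(c) to the first two kinds and Lemma~\ref{lem:conc}(b) to the third, for every sample size $n\le t$. This covers the random size $n_a$.

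(d) Lemma~\ref{lem:struct}(a) with $j=\ell+1$ shows that, under $a$, the mean of $Y$ given a frequent word $h$ of length $\ell$ is $g(h)$. So the variable averaged in $\bar Y'$ has mean $\mu_a-\nu_a\in[0,\eta_a]$. The numbers $u_a$ are fixed before the interventions begin. Hence (c) and Lemma~\ref{lem:conc}(b,c) show that all three estimates are within their radii. For $a_0$ use Lemma~\ref{lem:conc}(c).
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We may assume that $T\ge C_0M\Lambda$ for a large absolute constant $C_0$, since otherwise the bound is trivial. Work on the event of Lemma~\ref{lem:good}. Its complement adds $O(1/T)$ to the regret. By part (d) and Step 7,
\begin{equation}\label{eq:lcb}
\mu_{\hat a}\ge\mu_a-2w_a\qquad\text{for every arm }a .
\end{equation}
Let $a=a_{i,x}$, where $\alpha_i\ge1/M$ and $D_i\le D$. Part (b) gives $\rho_a=O(\sqrt{M\Lambda/T})$, and $\rho_a\le1$. Using the third estimate if $\Lambda/u\le\bar\eta_a$, and the second otherwise, we get $w_a(u)\le\rho_a+3\min\{\bar\eta_a,\sqrt{\bar\eta_a\Lambda/u}\}$. This minimum is increasing and subadditive in $\bar\eta_a$. So by part (c),
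\begin{equation}\label{eq:radius}
w_a(u)=O\Big(\sqrt{M\Lambda/T}+\min\big\{\eta_a,\sqrt{\eta_a\Lambda/u}\big\}\Big).
\end{equation}
If $D_i\le T^2$, then \eqref{eq:overlap} and part (a) give
\begin{equation}\label{eq:rare}
p_a(h)\le M\min\{p(h),\theta\}\qquad\text{for every word $h$ that is not frequent.}
\end{equation}
At most $D$ words of length $\ell$ are possible under $a$, so $\eta_a\le\min\{1,MD\theta\}=O(\eta)$. If $D_i>T^2$, then $\eta=1$ and again $\eta_a=O(\eta)$.

One allocation available in Step 4 gives $\lfloor t/(4M)\rfloor$ pulls to each arm at an exceptional node and $\lfloor t/(4N)\rfloor$ pulls to every other arm. The first kind of arm then has radius $O(\sqrt{M\Lambda/T})$, by the first estimate. For the second kind, \eqref{eq:radius} gives the bound in the theorem. This includes the case $t<4N$, where $\eta=O(\sqrt{N\eta\Lambda/T})$. Step 4 does at least as well as this allocation, and Step 5 cannot increase a radius. The first assertion follows from \eqref{eq:lcb}.

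For the second assertion take $M=m_1$. All but $M$ nodes have $q_i\ge1/M$. For these nodes $\alpha_i\ge1/M$ and $D_i\le M\le T$, and every word has probability at least $1/M>\theta$. So all their words are frequent and $\eta_a=0$ in \eqref{eq:radius}. The same allocation gives regret $O(\sqrt{m_1\Lambda/T})$. \qed

\section{Proof of Theorem \ref{thm:screen}}\label{app:screen}

We may assume that $T\ge C_0M\Lambda$ and $D\le T^2$, since otherwise the bound is trivial. Then $k_i\le\Lambda$ for all $i$. For $h\in\cF_i$, let $b_h=\min\{p(h0),p(h1)\}$ and $\tau_h=g(h1)-g(h0)$. Let $\pi_h$ be the probability that $h0$ and $h1$ both occur at least twice among $\mathrm{Poisson}(t/2)$ observations. The two counts are independent Poisson variables, so
\begin{equation}\label{eq:pi}
\Omega\big(\min\{1,tb_h\}^4\big)\le\pi_h\le tb_h .
\end{equation}
Put $\psi_i=\sum_{h\in\cF_i}\pi_h\tau_h^2$. We show that $\Psi_i$ estimates $\psi_i$, that few of the $\psi_i$ are large, and that $\Gamma_a$ is close to $\mu_a-\mu_0$ when $\psi_i$ is small.

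\begin{lemma}\label{lem:psi}
With probability $1-O(1/T)$, $|\Psi_i-\psi_i|\le3\Lambda^2\sqrt G$ for all $i$.
\end{lemma}
\begin{proof}
Since $\PP(t'>t)=O(1/T)$, we may analyze the statistic computed from $t'$ observations. The term of $h$ lies in $[-1,1]$, has mean $\pi_h\tau_h^2$, and has variance at most $\pi_h$. Terms of words of the same length are independent. Their variances sum to at most $G$, by \eqref{eq:pi} and because there are at most $D$ such words. Apply Lemma~\ref{lem:conc}(a) to each of the $k_i$ lengths.
\end{proof}

\begin{lemma}\label{lem:bessel}
$\sum_{i=1}^N\psi_i\le\Lambda t/2$.
\end{lemma}
\begin{proof}
For $V=W_j\in S_i$, define the random variable $\Delta_V=g(W_1,\dots,W_j)-g(W_1,\dots,W_{j-1})$ under $\PP$. It is the same for every $i$ with $V\in S_i$, and it is a function of the observable nodes up to $V$. By Lemma~\ref{lem:struct}(b), it has mean zero given the observable nodes before $V$. So the variables $\Delta_V$ are pairwise orthogonal, also across different c-components. Further, $\E[Y\Delta_V]=\E\Delta_V^2$ by the tower property. Expanding $\E(Y-\mu_0-\sum_V\Delta_V)^2\ge0$ gives $\sum_V\E\Delta_V^2\le\mathrm{Var}(Y)\le1/4$. On the other hand, by \eqref{eq:pi},
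\[
\sum_{V\in S_i}\E\Delta_V^2=\sum_{h\in\cF_i:\,p(h)>0}\frac{p(h0)p(h1)}{p(h)}\tau_h^2\ \ge\ \frac12\sum_{h\in\cF_i}b_h\tau_h^2\ \ge\ \frac{\psi_i}{2t}.
\]
Sum over $i$. Each $V$ is counted at most $\max_ik_i\le\Lambda$ times.
\end{proof}

\begin{lemma}\label{lem:bias}
On the event of Lemma~\ref{lem:good}, each $a=a_{i,x}$ has $|\mu_a-\mu_0-\Gamma_a|=O\big(M\theta D^{3/4}\psi_i^{1/4}\big)$.
\end{lemma}
\begin{proof}
Let $h_0,\dots,h_\ell$ be the prefixes of a sample from $\PP^*$. By \eqref{eq:overlap}, $p(h_j)$ and $p(h_j^x)$ are almost surely positive, so Lemma~\ref{lem:struct}(a) applies. It shows that $g(h_\ell^x)$ has mean $\mu_a$, and that $g(h_j^x)-g(h_{j-1}^x)$ has mean zero when $W_j\notin S_i$. As $g(h_0)=\mu_0$, telescoping gives
\begin{equation}\label{eq:pd}
\mu_a-\mu_0=\sum_{h\in\cF_i}\sum_{v\in\{0,1\}}p_a(hv)\big(g(hv)-g(h)\big).
\end{equation}
The terms with $hv$ frequent sum to $\Gamma_a$. In any other nonzero term, $|g(hv)-g(h)|=|\tau_h|\,p(h\bar v)/p(h)$, where $\bar v=1-v$. By \eqref{eq:rare}, that term is at most
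\[
M\min\{b_h,\theta\}|\tau_h|\ \le\ M\theta\min\{1,tb_h\}|\tau_h|\ =\ O\big(M\theta(\pi_h\tau_h^2)^{1/4}\big)
\]
in absolute value. The last step uses \eqref{eq:pi} and $|\tau_h|\le1$. H\"older's inequality and $|\cF_i|\le2D$ finish the proof.
\end{proof}

Now work on the events of Lemmas~\ref{lem:good} and~\ref{lem:psi}. Set
\[
s_0=\max\big\{\sqrt G,\ (T/M)^{2/3}D^{-1/3}\big\}\in[1,T],\qquad s=12\Lambda^2s_0,
\]
so that $|\Psi_i-\psi_i|\le s/4$. Call $a_{i,x}$ \emph{quiet} if $\psi_i<s$. By Lemmas~\ref{lem:good} and~\ref{lem:bias}, every quiet arm satisfies
\[
|\mu_a-\mu_0-\hat\Gamma_a|\le\varepsilon,\qquad\text{where }\varepsilon=O\Big(\Lambda^{3/2}\big[\sqrt{M/T}+(M/T)D^{3/4}s_0^{1/4}\big]\Big).
\]
By Lemma~\ref{lem:bessel}, at most $2\Lambda t/s$ arms have $\psi_i\ge s/2$.

Let $a^*$ be an optimal arm. If $a^*=a_0$, we are done by \eqref{eq:lcb}. Otherwise, we claim that some arm $a$ with $\mu_a\ge\mu_{a^*}-2\varepsilon$ has position at most $1+2\Lambda t/s$ in one of the lists of Step 5.
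\begin{itemize}
\item If $a^*$ is not quiet, take $a=a^*$. Every arm ahead of it in the $\Psi$-list has $\psi_i\ge s/2$.
\item If $a^*$ is quiet, let $a$ be the first quiet arm in the $\hat\Gamma$-list. Every arm ahead of it has $\psi_i\ge s$. Also $\hat\Gamma_a\ge\hat\Gamma_{a^*}$, so $\mu_a\ge\mu_{a^*}-2\varepsilon$.
\end{itemize}
This arm receives at least $\lfloor\min\{t/(2\Lambda),s/(4\Lambda^2)\}\rfloor=\Omega(s_0/\Lambda)$ pulls. By \eqref{eq:lcb}, \eqref{eq:radius} and $\eta_a\le MD\theta$,
\[
\mu_{a^*}-\mu_{\hat a}\le2\varepsilon+2w_a
=O\bigg(\Lambda^{3/2}\bigg[\sqrt{\frac MT}+\frac MTD^{3/4}s_0^{1/4}+\sqrt{\frac{MD}{Ts_0}}\bigg]\bigg).
\]
The last term in brackets is at most $D^{2/3}(M/T)^{5/6}$. The middle term is at most the same quantity plus $(M/T)D^{3/4}G^{1/8}$. \qed

\section{Proof of Theorem \ref{thm:lb1}}\label{app:lb1}

The first two subsections are also used for Theorem~\ref{thm:lb2}. From now on $X_i$ and $Y$ take the values $\pm1$, which changes regrets by a factor two. The classes grow with $D$, and the claimed rates are constant in $D$, up to absolute factors, once $D\ge T^2$. So assume $D\le2T^2$. Let $H=D-1$, and let $L$ be the least even integer above $C_1\ln(NT)$, for a large absolute constant $C_1$. We use that the KL divergence from a fair sign to a sign of mean $\beta$ is at most $\beta^2$ when $|\beta|\le1/2$.

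\subsection{Parallel graphs}

Let the $X_i$ be independent parents of $Y$, and let $Y$ be fair under $\Pi_0$. For the class $\mathsf M$, let $X_1,\dots,X_M$ equal $-1$ unless intervened on, and let the other nodes be fair. Under $\Pi_i$, $i\le M$, let $Y$ have conditional mean $\epsilon\one\{X_i=1\}$. The average KL divergence is at most $\epsilon^2T/M$, so Lemma~\ref{lem:test} gives $\Omega(\min\{1,\sqrt{M/T}\})$. For the class $\mathsf U$, let all $X_i$ be fair and let $Y$ have conditional mean $\epsilon X_i$ under $\Pi_i$. Each divergence is at most $\epsilon^2T$, which gives $\Omega(T^{-1/2})$.

These are the first terms in the two theorems. If $H<L^3$, the full rates exceed them by at most a power of $L$. So we assume $H\ge L^3$ below.

\subsection{A family of priors}\label{app:family}

Let $K$ be even and let $\mathsf B$ be the law of $\mathrm{Binomial}(2K,\frac12)-K$. For $J\sim\mathsf B$, write $\Eo$ for expectation given that $J$ is odd. If $P$ is a polynomial of degree less than $2K$, its $2K$-th finite difference vanishes, that is, $\E[(-1)^JP(J)]=0$. Hence
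\begin{equation}\label{eq:match}
\E P(J)=\Eo P(J)\qquad\text{when }\deg P<2K .
\end{equation}

\textbf{The graph}: There are $B$ groups of $n$ intervenable nodes. The other $N-Bn$ intervenable nodes are fair signs with no effect. Each group owns $H$ \emph{cells}, and there is one further idle cell. In each round a cell is drawn, followed by a flag $F\in\{0,1\}$, with $F=0$ in the idle cell. Both are recorded in non-intervenable observable bits that form a complete DAG. Each group also has $\log_2D$ non-intervenable bits, which are functions of the cell and the flag. They encode the index of the cell in $\{1,\dots,H\}$ if the group owns it and $F=1$, and encode $0$ otherwise. These bits are the only parents of the nodes of the group, so $D_i\le D$. All other nodes are parents of $Y$.

\textbf{The distribution}: For each \emph{type} $j\in\{-K,\dots,K\}$ we will give numbers $\phi_j,\sigma_j,\gamma_j$ and a function $f_j$ on $\{\pm1\}$ with $\sum_x(1+\sigma_jx)f_j(x)=0$. Each non-idle cell carries a type $J$, and a type $J_i$ for each node $X_i$ of its group. In this cell, $F=1$ with probability $\phi_J$. When $F=1$, the nodes of the group are independent with means $\sigma_{J_i}$, and $Y$ has conditional mean
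\[
\gamma_J+\sum_{i\text{ in the group}}f_{J_i}(X_i),\qquad\text{clipped to }[-1,1].
\]
In all other cases the nodes $X_i$ and $Y$ are fair. Each $f_{J_i}(X_i)$ has mean zero unless $X_i$ is intervened on. So, apart from clipping,
\begin{equation}\label{eq:gain}
\mu_{a_{i,x}}-\mu_0=\sum_{\text{cells $c$ of the group of }X_i}\PP(c)\,\phi_{J(c)}\,f_{J_i(c)}(x).
\end{equation}

\textbf{Defining $\Pi_0$ and $\Pi_i$}: Under $\Pi_0$ all types are independent. Each $J$ has the law $\mathsf B$ conditioned on being odd, and each $J_i$ is uniform on the $K$ odd types. Call a cell \emph{$i$-tied} if $J_i=J$. This event has probability $1/K$ and is independent of $J$. To sample from $\Pi_i$, sample from $\Pi_0$, and in each $i$-tied cell independently redraw the common value of $J$ and $J_i$ from $\mathsf B$.

If $K=L$, then under $\Pi_i$ each cell of the group has $J=J_i=0$ with probability at least $1/(2L^{3/2})$. Since $H\ge L^3$, Chebyshev's inequality shows that
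\begin{equation}\label{eq:zeros}
\text{with probability at least $3/4$, at least $H/L^2$ cells have }J=J_i=0 .
\end{equation}

\subsection{One node with poor overlap}

Take $K=L$, $B=1$, $n=N$ and $M'=M/2-1\ge1$. Give each non-idle cell probability $\eta_0/H$, where
\[
\eta_0=\min\Big\{1,\frac{H(M'+L^2)}{L^2T}\Big\}\ \ge\ \frac{\min\{1,MD/T\}}{4L^2}.
\]
Let $\beta=\frac1{10}\min\{1,\sqrt{N/(\eta_0T)}\}$, and set
\[
\phi_j=\frac{M'+j^2}{M'+L^2},\qquad\frac{1+\sigma_j}2=\frac{j^2}{2(M'+j^2)},\qquad\gamma_j=0,\qquad f_j(x)=\beta\one\{j=0,\ x=1\}.
\]
For $j\ne0$ we have $(1+\sigma_j)/2\in[1/M,1/2]$. So under $\Pi_i$ only $X_i$ can have overlap below $1/M$, and the CBN lies in $\mathsf M(N,M,D)$. There is no clipping. By \eqref{eq:gain} and \eqref{eq:zeros}, condition (ii) of Lemma~\ref{lem:test} holds with $\epsilon=\beta\eta_0/(2L^4)$.

To check condition (i), let $\DD_i^\circ$ be $\DD_i$ with $\beta$ replaced by $0$. The law $\DD_0$ does not depend on $\beta$. In an $i$-tied cell of type $j$, the flag and the value of $X_i$ before any intervention can be generated as follows. With probability $M'/(M'+L^2)$, set $(F,X_i)=(1,-1)$. Otherwise call the round \emph{informative}: set $F=1$ with probability $j^2/L^2$, and let $X_i$ be fair.

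Condition on the cells of the $T$ rounds, on which cells are $i$-tied, on which rounds are informative, and on all types that are not redrawn. These have the same law in the models behind $\DD_0$ and $\DD_i^\circ$. The probability of a history is then a constant times a product of one polynomial in the type of each $i$-tied cell. Its degree is at most twice the number of informative rounds in the cell. By \eqref{eq:match}, the two conditional laws agree unless some cell has at least $L$ informative rounds. That count is binomial with mean at most one, so
\[
\mathrm{TV}(\DD_0,\DD_i^\circ)\le H/L!\le1/(100N).
\]
Let $T_i$ be the number of interventions on $X_i$. It follows that $\sum_i\E_{\DD_i^\circ}T_i\le2T$. The value of $\beta$ matters only in rounds that intervene on $X_i$ and draw a non-idle cell. So convexity and the chain rule give $\mathrm{KL}(\DD_i^\circ,\DD_i)\le\beta^2\eta_0\E_{\DD_i^\circ}T_i$, whose average over $i$ is at most $1/50$. Condition (i) follows by the triangle inequality.

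The regret is thus $\tilde\Omega(\beta\eta_0)=\tilde\Omega(\min\{\eta_0,\sqrt{N\eta_0/T}\})$. Together with the bound from parallel graphs, this proves the theorem. \qed

\section{Proof of Theorem \ref{thm:lb2}}\label{app:lb2}

We use the family of Appendix~\ref{app:family} twice. When comparing $\Pi_0$ with $\Pi_i$, we add to the history the types $J_{i'}$, $i'\ne i$, of every cell, and the set of $i$-tied cells. This can only increase the divergence.

In both constructions, the likelihood of a history is a product of factors free of the parameters and one factor for each cell, involving only that cell's parameters. The cells are independent under both priors. Hence $d\DD_i/d\DD_0=\prod_cR_c$, where $R_c$ is the likelihood ratio for the prior that redraws in cell $c$ alone. This holds for adaptive algorithms too, because their choices contribute the same factors under both priors. We have $\E_{\DD_0}R_c=1$, and $R_c=1$ unless $c$ is $i$-tied. Also $R_c\ge1/2$, because $\mathsf B$ gives the odd types mass $1/2$. Therefore
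\begin{equation}\label{eq:kl}
\mathrm{KL}(\DD_0,\DD_i)=\sum_c\E_{\DD_0}[R_c-1-\ln R_c]\le\sum_c\E_{\DD_0}\min\{(R_c-1)^2,R_c\}.
\end{equation}

\subsection{Many nodes with small effects}\label{app:decoy}

Suppose $D\le T\le D^2$. We prove the lower bound $\tilde\Omega(\min\{\sqrt{ND}/T,\ D^{2/3}T^{-5/6}\})$. Let
\[
\zeta=L^{-5}\min\big\{\sqrt{N/D},\ (T/D^2)^{1/6}\big\},\qquad n=\min\{N,\lfloor\zeta^{-4}\rfloor\},\qquad B=\min\{\lfloor T/H\rfloor,\lfloor N/n\rfloor\}.
\]
Then $L^{-5}/D\le\zeta\le L^{-5}$, $n\ge4$, and $Bn\ge\frac14\min\{N,\zeta^{-4}T/H\}$. Take $K=L$, give each non-idle cell probability $1/T$, and set
\[
\phi_j=\frac{\zeta+j^2}{\zeta+L^2},\qquad\sigma_j=\frac{\zeta}{L(\zeta+j^2)},\qquad\gamma_j=-\sigma_j,\qquad f_j(x)=\frac{\sigma_j^2x}{1+\sigma_jx}.
\]
Here $0<\sigma_j\le1/L$, so all overlaps are at least $1/4$. Also $|f_j|\le2\sigma_j^2$, and $\sigma_j\le\zeta/L$ for $j\ne0$. The product $\phi_j\sigma_j$ does not depend on $j$.

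\textbf{The gap}: Fix $i$. In a round with $F=1$ in a cell of its group, put $\xi=\sum_{i'\ne i}f_{J_{i'}}(X_{i'})$. Given the types, the cell and the arm, this is a sum of at most $\zeta^{-4}$ independent terms bounded by $2\zeta^2/L^2$, and all but at most one are centered. Hoeffding's inequality gives $\PP(|\xi|>1/4)\le2e^{-L^4/512}\le e^{-L}$. There is no clipping when $|\xi|\le1/4$, so clipping changes each mean reward by at most $(N+1)e^{-L}$.

Since $f_j(1)\ge0$ for all $j$, on the event \eqref{eq:zeros} the sum \eqref{eq:gain} for $a_{i,1}$ is at least $\phi_0f_0(1)H/(L^2T)\ge\zeta H/(4L^6T)$. For arms at other nodes it is at most $2\zeta^2H/(L^2T)\le2\zeta H/(L^7T)$. For large $C_1$, condition (ii) of Lemma~\ref{lem:test} therefore holds with $\epsilon=\zeta H/(8L^6T)$.

\textbf{The divergence}: Call a cell of the group \emph{bad} if it is drawn at least $L$ times, or if $|\xi|>1/4$ in one of its rounds. Under the prior that redraws only that cell, this has probability at most $1/L!+Te^{-L}$. Using the bound $R_c$ in \eqref{eq:kl}, bad cells contribute at most $H(1/L!+Te^{-L})\le1/100$.

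Consider an $i$-tied cell that is not bad. Then $R_c=\E\cL_J/\Eo\cL_J$, where $\cL_j$ is a product of one factor for each round in the cell. With $X_i=x$ and $Y=y$, the factor is
\begin{align*}
&1-\phi_j&&\text{if }F=0,\\
&\phi_j\big[(1+\sigma_jx)(1+\xi y)-\sigma_jy\big]&&\text{if $F=1$ and $X_i$ is not intervened on},\\
&\phi_j\big[1+(\xi-\sigma_j+f_j(x))y\big]&&\text{if $F=1$ and $X_i$ is intervened on}.
\end{align*}
The second line uses $(1+\sigma_jx)(\gamma_j+f_j(x))=-\sigma_j$. Let $\cL_j^\circ$ be the product with $f_j(x)$ deleted from the factors of the third kind. Every factor of $\cL_j^\circ$ is a nonnegative polynomial of degree at most two on the types. So $\E\cL_J^\circ=\Eo\cL_J^\circ$ by \eqref{eq:match}. Call this value $A$. In particular, $R_c=1$ if there is no factor of the third kind.

Otherwise, restoring $f_j(x)$ multiplies each such factor by a number within $4\sigma_j^2$ of one. Hence
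\[
|\cL_j-\cL_j^\circ|\le\big((1+4\sigma_j^2)^L-1\big)\cL_j^\circ\le8\sigma_j\cL_j^\circ .
\]
Let $\cL_j'$ be $\cL_j^\circ$ with one factor of the third kind removed. That factor lies in $[\phi_j/2,2\phi_j]$. We have $\phi_j\sigma_j\le\zeta\phi_1/L$ for all $j$, and $\phi_j\ge\phi_1$ for odd $j$. Applying \eqref{eq:match} to $\cL'_j$,
\[
\E[\sigma_J\cL_J^\circ]\le\frac{2\zeta\phi_1}L\,\E\cL_J'=\frac{2\zeta\phi_1}L\,\Eo\cL_J'\le\frac{4\zeta}LA .
\]
So the numerator of $R_c$ is within $32\zeta A/L$ of $A$, and its denominator is within $8\zeta A/L$ of $A$. Thus $|R_c-1|\le\zeta$.

Whichever node is intervened on in a round, the cell belongs to its group with probability at most $H/T$. So the expected number of pairs $(i,c)$ with a factor of the third kind is at most $H$. The average of \eqref{eq:kl} over the $Bn$ nodes is at most
\[
\frac{\zeta^2H}{Bn}+\frac1{100}\le4\max\Big\{\frac{\zeta^2D}N,\frac{\zeta^6D^2}T\Big\}+\frac1{100}\le\frac1{50}.
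\]
Lemma~\ref{lem:test} gives regret $\tilde\Omega(\zeta D/T)$, as claimed.

\subsection{One effect masked by sampling noise}\label{app:noise}

We now prove the lower bound $\Omega(\min\{1,\sqrt{NG}/T,\ D^{3/4}G^{1/8}/T\})$, with no restriction on $T$. The heavy cells and the fourth finite difference used here come from \cite{CDKS18}. Take $K=2$, $B=1$, $n=N$, and
\[
\phi_j=1,\qquad\sigma_j=\gamma_j=\frac j4,\qquad f_j(x)=\frac{(1-j^2)x}{16(1+jx/4)}.
\]
All overlaps are at least $1/4$. Odd types have $f_j=0$, and $|\gamma_j+f_j(x)|\le7/8$ for all $j$, so there is no clipping. For a small absolute constant $c_0$, put
\[
\kappa=\frac G{2D},\qquad\lambda=c_0\min\big\{G^{1/8}D^{-1/4},\ \sqrt{NG}/D,\ T/D\big\}\le c_0 .
\]
The cell probabilities are now part of the prior. Independently, each non-idle cell is \emph{heavy} with probability $\kappa$ and has weight $\lambda_c=1$, or else is \emph{light} and has weight $\lambda_c=\lambda$. The idle cell has weight $20T$. Cell probabilities are the weights divided by their sum $\Sigma$. In $\Pi_i$ we redraw only the light $i$-tied cells.

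Let the interaction last $\mathrm{Poisson}(\Sigma)$ rounds, following the given algorithm for $T$ rounds and pulling $a_0$ afterwards. Return the algorithm's output, or $a_0$ if there are fewer than $T$ rounds. By Chebyshev's inequality the latter has probability below $1/10$. So the conclusion of Lemma~\ref{lem:test} for this process gives error probability at least $1/5$ for the original algorithm. A cell drawn $r$ times now contributes $e^{-\lambda_c}\lambda_c^r$ to the likelihood, and the normalization by $\Sigma$ cancels. Thus \eqref{eq:kl} applies.

\textbf{The gap}: The values of $f_j(-1)$ for $j=-2,0,2$ are $\frac18,-\frac1{16},\frac38$. Their probabilities under $\mathsf B$ are $\frac1{16},\frac6{16},\frac1{16}$, so $\E f_J(-1)=1/128$. By \eqref{eq:gain}, under $\Pi_i$ the difference $\mu_{a_{i,-1}}-\mu_0$ is $\lambda/\Sigma$ times a sum of $H$ i.i.d.\ variables in $[-1,1]$ with mean $(1-\kappa)/256\ge1/512$. This sum is at least $H/1024$ with probability at least $0.9$. By Markov's inequality, $\Sigma\le31T$ with probability at least $0.95$. Arms at other nodes have mean $\mu_0$. So condition (ii) holds with $\epsilon=\Omega(\lambda D/T)$.

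\textbf{The divergence}: For an $i$-tied cell drawn $r$ times,
\[
R_c-1=\omega_r\Big(\frac{\E\cL_J}{\Eo\cL_J}-1\Big),\qquad
\omega_r=\frac{(1-\kappa)e^{-\lambda}\lambda^r}{(1-\kappa)e^{-\lambda}\lambda^r+\kappa e^{-1}}\le\frac{e\lambda^r}\kappa .
\]
Here $\cL_j$ is the product, over the rounds in the cell, of the probability of the observed pair $(X_i,Y)=(x,y)$. Each factor is at most $1$, and is at least $1/8$ for odd $j$. Hence $|R_c-1|\le8^r\omega_r$. In a round that does not intervene on $X_i$, the factor is $\frac14(1+jx/4+jy/4+xy/16)$, which is linear in $j$. By \eqref{eq:match}, $R_c=1$ if $r\le3$ and none of the $r$ rounds intervenes on $X_i$.

At most $r$ nodes are intervened on in these rounds. Also, $\omega_r$ times the probability that the cell is drawn $r$ times is at most $\lambda^r/r!$. So the average of \eqref{eq:kl} over $i$ is at most
\[
\frac{eH}\kappa\sum_{r\ge1}\frac{(8\lambda)^{2r}}{r!}\Big(\one\{r\ge4\}+\frac rN\Big)=O\bigg(\frac{D^2}G\Big(\lambda^8+\frac{\lambda^2}N\Big)\bigg),
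\]
which is at most $1/50$ for small $c_0$. The regret is $\Omega(\lambda D/T)$, as claimed.

\medskip
It remains to combine the bounds. If $T<D$, then $D^{2/3}T^{-5/6}\le D^{3/4}G^{1/8}/T$. If $T>D^2$, then $D^{2/3}T^{-5/6}\le T^{-1/2}$. So the term $D^{2/3}T^{-5/6}$ matters only for $D\le T\le D^2$, where $G=D$ and Appendix~\ref{app:decoy} applies. The largest of the three lower bounds is therefore at least the rate in Theorem~\ref{thm:lb2}, up to a power of $\Lambda$. \qed

\end{document}
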